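# Conditional mean dimension reduction for tensor time series with weak factors: minimax rates up to logarithms and the price of memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Factor model; Martingale difference divergence; Minimax rate; Mixing time; Tensor time series

## Abstract

The number of observations needed to recover the conditional mean loading spaces of a stationary tensor time series is studied, with no model for the conditional mean. The errors are conditionally sub-Gaussian martingale differences, the ranks are bounded, and the series is $\beta$-mixing with mixing time $L$. The factors are uniformly of order $\theta\le1$ and are correlated with functions of the past of complexity $D$, measured through a bounded distance of negative type. Let $r$ be the sum of the side lengths and $\Lambda=L\theta^2$. An estimator that does not know $\theta$, $D$ or $L$ is shown to succeed once, up to logarithmic factors,
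$$n\theta^2\gtrsim r+\sqrt{rD}+\{r\min(\Lambda,1)\}^{1/3}D^{2/3}+\sqrt{\Lambda D}+\Lambda .$$
Its error rate is shown to be minimax up to logarithmic factors for the normalized Frobenius distance, when $\theta$ is below a constant and the tensor has at least two modes, of equal and at least logarithmic length. In that setting forecasting requires $n\theta^2\gtrsim D$, again up to logarithms. Reduction is therefore cheaper than forecasting until $r$ or $\Lambda$ reaches $D$.

## 1. Introduction

A tensor time series is usually reduced in dimension before it is modeled. The hope is that the directions which carry the dynamics can be found from a sample too small to reveal the dynamics themselves.

For linear dependence, the cost of finding these directions has been studied in detail. Chen et al. (2022) estimate Tucker loading spaces from autocovariances. Han et al. (2024) give sharper rates and lower bounds when the errors are Gaussian and independent over time given the factors. Lee and Zhang (2024), building on Shao and Zhang (2014) and Lee and Shao (2018), target the whole conditional mean. Their errors need only be martingale differences, and their cumulative tensor martingale difference divergence (CTMDD) detects nonlinear dependence. They prove root-$n$ consistency for a fixed process and leave rates in growing dimensions open.

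In this article, we ask how many observations *any* method needs for this model-free problem, and when that is fewer than forecasting needs. Four quantities matter:

- the sum $r$ of the side lengths;
- the size $\theta\le1$ of the factors relative to the sub-Gaussian errors;
- the complexity $D$ of a function of the past that correlates with them;
- the mixing time $L$.

Put $\Lambda=L\theta^2$, the signal accumulated during one mixing time. For bounded ranks, uniformly bounded factors and $r\le D$, the answer is as follows, up to logarithmic factors.

| Memory | Required $n\theta^2$ |
|---|---|
| $\Lambda\le\sqrt{r/D}$ | $\sqrt{rD}$ |
| $\sqrt{r/D}\le\Lambda\le1$ | $(r\Lambda)^{1/3}D^{2/3}$ |
| $1\le\Lambda\le r^{2/3}D^{1/3}$ | $r^{1/3}D^{2/3}$ |
| $r^{2/3}D^{1/3}\le\Lambda\le D$ | $\sqrt{\Lambda D}$ |
| $\Lambda\ge D$ | $\Lambda$ |

Thus memory is free at first, then costs a cube root, then is free again, and then costs a square root until the advantage over forecasting is gone. Sufficiency holds for every bounded distance of negative type (Theorem 3.1). Necessity holds for the normalized Frobenius distance, for small $\theta$ and tensors of order at least two with equal sides of length at least $C\log n$ (Theorem 3.2). Both theorems give the full error rate.

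Parts of the answer have precedents for independent data. The terms $r+\sqrt{rD}$ appear in singular subspace estimation (Cai and Zhang, 2018), and $\sqrt D$ is the threshold for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Kong and Valiant (2018) show that predictability can be estimated before a predictor can be learned. The exponent $2/3$ is that of closeness testing for discrete distributions (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). For bounded $L$, our formula has the form found for that problem by Diakonikolas et al. (2021), with $r$ in place of the logarithm of the inverse error probability. For time series, Mikusheva (2021) studies sample splitting with many instruments. To our knowledge, the dependence on memory above has not been obtained for any of these problems.

The upper bound combines the covariance regularization of kernel tests (Hagrass et al., 2024) with a sequential decorrelation like that of Deshpande et al. (2018). An additional argument is needed because the resulting statistic may fail to concentrate under long memory. We show that it is still large with constant probability. The lower bound combines the heavy and light symbols of closeness testing with a feedback that erases all evidence within one mixing time.

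Section 2 fixes notation. Section 3 gives the model, the estimator and the theorems, and Section 4 concludes. The proofs are in the appendices.

## 2. Preparation

### 2.1. Notations

Tensors lie in $\mathbb R^{r_1\times\cdots\times r_m}$, and $r=r_1+\cdots+r_m$. The mode-$k$ matricization of $\mathcal X$ is $\mathcal X_{(k)}$. A *contrast* is a tensor $a=a_1\otimes\cdots\otimes a_m$ whose factors are unit vectors, and $\mathbb A$ is the set of contrasts. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x\wedge y=\min(x,y)$. Positive constants $c,C$ depend only on $m$ and on the constant $\kappa$ of Condition 3.3. Throughout, $n\ge3$.

### 2.2. Distances and functions of the past

Let $U_t=(\mathcal X_{t-1},\dots,\mathcal X_{t-h_0})$. Let $K\le1$ be a measurable distance of negative type on such tuples, possibly vanishing at distinct points. Then
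$$\langle\phi(u),\phi(u')\rangle=\tfrac13\{1+K(u,0)+K(u',0)-K(u,u')\}\tag{1}$$
is a positive semidefinite kernel (Sejdinovic et al., 2013). Its reproducing kernel Hilbert space $\mathcal H$ is assumed separable. Put $\phi_t=\phi(U_t)$, so that $\|\phi_t\|\le1$ and $h(U_t)=\langle h,\phi_t\rangle$ for $h\in\mathcal H$.

For a centered series with an independent copy marked by primes, consider
$$\mathbf M^{(k)}=-\mathbb E\{(\mathcal X_t)_{(k)}(\mathcal X_t')_{(k)}^\top K(U_t,U_t')\}.$$
If $K$ is the average over the lags of a distance between tensors, this is the CTMDD matrix divided by $h_0$. Other choices of $K$ treat the lags jointly.

## 3. Conditional mean dimension reduction

### 3.1. Factor model

Let $\{\mathcal X_t\}$ be strictly stationary with mean zero and natural filtration $\mathcal F_t$. Write
$$\mathcal X_t=\mu_t+\mathcal E_t,\qquad \mu_t=\mathbb E(\mathcal X_t\mid\mathcal F_{t-1}).$$
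The loading space $S_k$ is the smallest subspace that almost surely contains the columns of $(\mu_t)_{(k)}$. Its dimension is $d_k$ and its orthogonal projection is $\mathbf P_k$. These are the targets of Lee and Zhang (2024). We observe $\mathcal X_1,\dots,\mathcal X_n$.

### 3.2. Martingale difference divergence at a given resolution

**Definition 3.1.** For $a\in\mathbb A$ and $D\ge1$, the divergence at resolution $D$ is
$$\Psi_D(a)=\max\big\{\mathbb E[\langle a,\mathcal X_t\rangle h(U_t)]:\ h\in\mathcal H,\ \|h\|^2\le D,\ \mathbb Eh(U_t)^2\le1\big\}.$$

The maximum is attained by weak compactness. At $D=1$ we recover the usual divergence. Indeed, for a unit vector $\alpha$, the form $\alpha^\top\mathbf M^{(k)}\alpha$ is the sum of $3\Psi_1(a)^2$ over the contrasts with $a_k=\alpha$ and coordinate vectors in the other modes. If $\mathcal H$ is dense in $L^2$, then $\Psi_D(a)^2$ increases to $\operatorname{var}\{\mathbb E(\langle a,\mathcal X_t\rangle\mid U_t)\}$ as $D\to\infty$. Hence $D$ measures how complex a function must be to expose the dependence.

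### 3.3. Estimation

Let $d\ge1$ be a known upper bound on the ranks. Put $J=\lceil C_1d\log n\rceil$ and $\tau=C_1\sqrt{r\log n}$, where $C_1$ is a sufficiently large constant. Carry out Steps 1–3 for every triple $(T,\eta,\rho)$ of integer powers of two with
$$h_0\le T\le n/(9J),\qquad n^{-2}\le\eta\le1,\qquad n^{-2}\le\rho\le n^2 .$$

**Step 1.** Block $i$ consists of the times $3Ti-T+1,\dots,3Ti$. Let $B=\lfloor n/(9TJ)\rfloor$. Divide the first $3BJ$ blocks into $J$ consecutive segments. Divide each segment into three consecutive groups of $B$ blocks, with time sets $I_1,I_2,I_3$.

**Step 2.** Within each block compute, with sums over earlier times in that block,
$$\psi_t=\phi_t-\eta\sum_{s<t}\langle\phi_s,\phi_t\rangle\psi_s,\qquad 
\widetilde{\mathcal X}_t=\eta\sum_{s<t}\langle\phi_s,\phi_t\rangle(\mathcal X_s-\widetilde{\mathcal X}_s).\tag{2}$$
The second recursion is the least mean squares forecast of Widrow and Hoff (1960).

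**Step 3.** For each segment put
$$A=B^{-1}\sum_{t\in I_1}\psi_t\otimes\psi_t,\qquad W=(I+A/\rho)^{-1}.$$
For $t\in I_3$ define a *local* and a *cross-block* instrument:
$$\mathcal G_t=\widetilde{\mathcal X}_t,\qquad\text{or}\qquad \mathcal G_t=\sum_{s\in I_2}\langle\psi_s,W\psi_t\rangle\mathcal X_s .$$
Let $\iota\in\mathcal I$ index the triple, the segment and the type of instrument. For $a,b\in\mathbb A$ set
$$R_\iota(a,b)=\frac{\sum_{t\in I_3}\langle a,\mathcal G_t\rangle\langle b,\mathcal X_t\rangle}{\{1+\sum_{t\in I_3}\langle a,\mathcal G_t\rangle^2\}^{1/2}}.\tag{3}$$

**Step 4.** Let $\widehat S_k$ be a subspace of smallest dimension such that $|R_\iota(a,b)|\le\tau$ for all $\iota$, all $a\in\mathbb A$, and all $b\in\mathbb A$ with $b_k\perp\widehat S_k$. Denote its dimension and projection by $\widehat d_k$ and $\widehat{\mathbf P}_k$.

We impose three conditions.

**Condition 3.1.** $\mathbb E\{\exp(s\langle a,\mathcal E_t\rangle)\mid\mathcal F_{t-1}\}\le\exp(s^2/2)$ for all $a\in\mathbb A$ and $s\in\mathbb R$.

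**Condition 3.2.** For an integer $L\ge h_0$, the $\beta$-mixing coefficient between $\sigma(\mathcal X_t:t\le0)$ and $\sigma(\mathcal X_t:t\ge L)$ is at most $n^{-2}$.

**Condition 3.3.** We have $d_k\le d$, $0<\theta\le1$ and $\kappa\ge1$. For each $k$ and each unit vector $\alpha\in S_k$, some $a\in\mathbb A$ with $a_k=\alpha$ satisfies $\Psi_D(a)\ge\theta$. Moreover, $|\langle a,\mu_t\rangle|\le\kappa\theta$ almost surely for all $a\in\mathbb A$.

The errors may be conditionally heteroscedastic, correlated across entries, and drivers of later factors. The conditional mean may depend on the infinite past and need not belong to $\mathcal H$.

Define
$$\Lambda=L\theta^2,\qquad 
\Gamma(n,D)=\min\Big\{n\theta^2,\ \frac{(n\theta^2)^2}{D},\ \frac{(n\theta^2)^3}{(\Lambda\wedge1)D^2}\Big\},\qquad 
\epsilon_n=\sqrt{\frac r{\Gamma(n,D)}} .$$

**Theorem 3.1.** *Suppose that Conditions 3.1–3.3 hold, $r\le n$, and*
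$$n\ge Cd(\log n)^{3/2}\big(L+\sqrt{LD}/\theta\big).\tag{4}$$
*Then, with probability at least $1-3/n$, we have $\widehat d_k\le d_k$ for all $k$ and*
$$\max_k\|\widehat{\mathbf P}_k-\mathbf P_k\|\le Cd^{3/2}(\log n)^{5/2}\epsilon_n .$$
*On the same event, $\widehat d_k=d_k$ for all $k$ if the right side is less than one.*

**Remark 3.1.** For $m\ge2$, Step 4 is a search for which we claim no efficient algorithm. For vector series it can be replaced by an eigendecomposition. Put
$$\mathbf R_\iota=\Big(\sum_{t\in I_3}\mathcal X_t\mathcal G_t^\top\Big)\Big(I+\sum_{t\in I_3}\mathcal G_t\mathcal G_t^\top\Big)^{-1/2}$$
and keep the eigenvectors of $\sum_\iota\mathbf R_\iota\mathbf R_\iota^\top$ with eigenvalues above $|\mathcal I|\tau^2$. This takes polynomial time given the values of $K$. Theorem 3.1 then holds with an extra factor $|\mathcal I|^{1/2}\le C\sqrt d(\log n)^2$ in the error bound; see the end of Appendix A.

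### 3.4. Lower bounds

Take $h_0=1$ and the normalized Frobenius distance
$$K(x,x')=\tfrac12\|\bar x-\bar x'\|_F,\qquad \bar x=x/\|x\|_F,\qquad\bar0=0.\tag{5}$$
Let $\mathcal P$ be the set of centered stationary laws that satisfy Conditions 3.1–3.3 with $d=1$.

**Theorem 3.2.** *Let $m\ge2$, $n\ge C$, $r_1=\cdots=r_m\ge C\log n$, $\theta\le c$, $L\ge2$ and $D\ge1$. Let $\kappa$ exceed a sufficiently large absolute constant. For every estimator there is a law in $\mathcal P$ under which, with probability at least $1/2$,*
$$\|\widehat{\mathbf P}_1-\mathbf P_1\|\ge c\min\{1,\ \epsilon_n/(\log n)^2\}.$$
*If $n\le L$ or $n\le c\sqrt{LD}/(\theta\log n)$, the right side can be replaced by $c$.*

Up to logarithms, the minimax error is therefore of constant order below $n=L+\sqrt{LD}/\theta$, and is $\epsilon_n\wedge1$ above it. Solving $\epsilon_n\le1$ and adding this threshold gives the formula in the abstract and the table in Section 1. When $\Lambda$ is much larger than $r^{2/3}D^{1/3}+r$, the value of $\epsilon_n$ is already small at the threshold, so the error drops abruptly.

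Forecasting is harder, even when the memory is short.

**Proposition 3.1.** *In the setting of Theorem 3.2, let $D\le n^3$. For every forecast $\widehat{\mathcal X}_{n+1}$ based on the sample and the true loading spaces, there is a law in $\mathcal P$ such that*
$$\mathbb E\|\mathcal X_{n+1}\|_F^2-\mathbb E\|\mathcal X_{n+1}-\widehat{\mathcal X}_{n+1}\|_F^2\le C\theta^2\,\frac{n\theta^2(\log n)^{3/2}}D,$$
*whereas the conditional mean reduces the mean squared error by at least $\theta^2$.*

## 4. Conclusion

For weak, bounded factors, the cost of conditional mean dimension reduction depends on the sum of the side lengths, and it can be polynomially smaller than the cost of forecasting. Martingale difference errors do not make this cost independent of the mixing time, and Theorems 3.1 and 3.2 identify the dependence.

The results are worst-case statements, and the constants and logarithms have not been optimized. The lower bound concerns the distance (5), and other distances may allow faster rates. Strong factors and the best polynomial-time rate for $m\ge2$ are not treated.

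## Appendix A. Proof of Theorem 3.1

Number the times of one block $1,\dots,T$. Let $\mathbf G$ be the strictly lower triangular matrix with entries $\eta\langle\phi_t,\phi_s\rangle$ for $s<t$. Put
$$\mathbf Q=(I+\mathbf G)^{-1},\qquad\mathbf F=I-\mathbf Q.$$
By (2), $\psi=\mathbf Q\phi$. If $y_t=\langle a,\mathcal X_t\rangle$, then $\langle a,\widetilde{\mathcal X}_t\rangle=(\mathbf Fy)_t$.

**Lemma A.1.** *Let $0<\eta\le1$.*

1. *$\|\psi_t\|\le1$ and $\sum_t\psi_t\otimes\psi_t\preceq\eta^{-1}I$.*
2. *$\|\mathbf Q\|\le2$, and $\|\mathbf F^\top f\|^2\le f^\top\mathbf Ff+2\eta\|f\|^2$ for all $f\in\mathbb R^T$.*
3. *If $\phi_t$ is predictable and $e_t$ is a martingale difference with conditional variance at most $\sigma^2$, then $\mathbb E\|\mathbf Fe\|^2\le\eta T\sigma^2$.*

*Proof.* Let $\Pi_0=I$ and $\Pi_t=\Pi_{t-1}(I-\eta\phi_t\otimes\phi_t)$. These are contractions, and induction gives $\psi_t=\Pi_{t-1}\phi_t$. Also
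$$\Pi_t\Pi_t^*\preceq\Pi_{t-1}\Pi_{t-1}^*-\eta\psi_t\otimes\psi_t .$$
Summing proves part 1.

A Gram matrix is positive semidefinite, so $\mathbf G+\mathbf G^\top\succeq-\eta I$. Hence $\|\mathbf Q\|\le2$. With $z=\mathbf Q^\top f$ we have $\mathbf F^\top f=\mathbf G^\top z$ and
$$f^\top\mathbf Ff=z^\top\mathbf G^\top z+\|\mathbf G^\top z\|^2\ge\|\mathbf F^\top f\|^2-\tfrac\eta2\|z\|^2 .$$
This proves part 2.

Put $p=\mathbf Fe$. Then $p_t=\langle u_{t-1},\phi_t\rangle$, where $u_0=0$ and $u_t=u_{t-1}+\eta(e_t-p_t)\phi_t$. Thus
$$\mathbb E\|u_t\|^2\le\mathbb E\|u_{t-1}\|^2-(2\eta-\eta^2)\mathbb Ep_t^2+\eta^2\sigma^2 .$$
Summing proves part 3. ∎

The next lemma replaces concentration. The inner product in it may have variance much larger than its squared mean.

**Lemma A.2.** *Let $Z$ and $Z'$ be independent sums of $B$ independent copies of a Hilbert space valued vector $v$. Put $\bar v=\mathbb Ev$ and $H=B^2\|\bar v\|^2>0$. If $\|v\|^2\le H$ almost surely and $B\|\mathbb E\,v\otimes v\|\le H$, then*
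$$\mathbb P(|\langle Z,Z'\rangle|\ge H/2)\ge\tfrac9{16}\,7^{-4}.$$

*Proof.* We repeatedly use the following bound for centered i.i.d. vectors:
$$\mathbb E\Big\|\sum_{i\le B}x_i\Big\|^4\le3B^2(\mathbb E\|x_1\|^2)^2+B\,\mathbb E\|x_1\|^4.\tag{6}$$
Write $\langle Z,Z'\rangle=H+Y_1+Y_2+Y_3$, where
$$Y_1=\langle Z-B\bar v,B\bar v\rangle,\quad Y_2=\langle B\bar v,Z'-B\bar v\rangle,\quad Y_3=\langle Z-B\bar v,Z'-B\bar v\rangle .$$
The four terms are orthogonal in $L^2$. Each of $Y_1,Y_2$ has variance at most $H^2$ and summands bounded by $2H$. By (6), its fourth moment is at most $7H^4$.

Let $w=\langle v-\bar v,v'-\bar v\rangle$ for an independent copy $v'$, and let $s^2=\mathbb EY_3^2=B^2\mathbb Ew^2$. We have $|w|\le4H$ and $B\,\mathbb E(w^2\mid v)\le4H^2$. Applying (6) first to $Z'$ and then to $Z$ gives
$$\mathbb EY_3^4\le9s^4+6B^3\,\mathbb E\{\mathbb E(w^2\mid v)^2\}+B^2\mathbb Ew^4\le9s^4+40H^2s^2\le20(H^2+s^2)^2 .$$
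The second moment of $\langle Z,Z'\rangle$ is at least $H^2+s^2$. Its $L^4$ norm is therefore at most $1+2\cdot7^{1/4}+20^{1/4}<7$ times its $L^2$ norm. Apply the Paley–Zygmund inequality to its square. ∎

We now fix one tuning triple. Put $\sigma^2=1+\kappa^2$ and $\eta_0=(16\kappa\sigma)^{-2}$. Choose
$$T\in[L,2L),\qquad\eta\in(\eta_0\theta^2/2,\ \eta_0\theta^2].$$
Let $n_1=BT$ and $t_0=T\wedge\eta^{-1}$, so that $1\le t_0\le C(\Lambda\wedge1)/\theta^2$. For a large absolute constant $C_2$, let $\rho$ be the smallest power of two such that
$$V:=B\rho\ge\max(C_2t_0\log n,\ n_1/D).$$
If the constant in (4) is large enough, this triple belongs to the grid, $n_1\ge n/(18J)$, and
$$n_1\ge C_3\big(T+\sqrt{TD\log n}/\theta\big),\tag{7}$$
where $C_3$ is as large as needed below.

**Lemma A.3.** *Suppose that the blocks, each together with its $h_0$ preceding observations, are independent with their true marginal law. If $\Psi_D(a)\ge\theta$, then in each segment, with probability at least $c$, one of the two instruments satisfies*
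$$|R_\iota(a,a)|\ge c\sqrt{\Gamma(n_1,D)/\log n}-C.\tag{8}$$
*These constants do not depend on $C_1$.*

*Proof.* Within a block, write $y_t=\langle a,\mathcal X_t\rangle=f_t+e_t$. Here $f_t$ is the conditional mean given the earlier observations attached to that block. The tower property gives $|f_t|\le\kappa\theta$ and bounds the conditional variance of $e_t$ by $\sigma^2$. We write $g_t=\langle a,\mathcal G_t\rangle$.

*Case 1: $\mathbb Ef^\top\mathbf Ff\ge T\theta^2/8$.* Use the local instrument. Lemma A.1 gives
$$\mathbb E|f^\top\mathbf Fe|\le\kappa\theta\sqrt T\sqrt{\eta T\sigma^2}\le T\theta^2/16,\qquad\mathbb E\|\mathbf Fy\|^2\le CT\theta^2 .$$
So $f^\top\mathbf Fy$ has mean at least $T\theta^2/16$ and second moment at most $C(T\theta^2)^2$. Since $B\ge C_3$, Chebyshev's inequality gives $\sum_{I_3}f_tg_t\ge n_1\theta^2/32$ with probability at least $0.9$.

Both $\mathbb E\sum_{I_3}g_t^2$ and $\mathbb E(\sum_{I_3}e_tg_t)^2$ are at most $Cn_1\theta^2$. Markov's inequality now yields $|R_\iota(a,a)|\ge c\sqrt{n_1\theta^2}-C$ with probability at least $1/2$. This implies (8).

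*Case 2: $\mathbb Ef^\top\mathbf Ff<T\theta^2/8$.* Use the cross-block instrument. Let $h$ attain $\Psi_D(a)$, and put $\mathbf h=(h(U_t))_{t\le T}$. Lemma A.1 gives $\mathbb E\|\mathbf F^\top f\|^2\le T\theta^2/4$. Since $\mathbb Ef^\top\mathbf h\ge T\theta$ and $\mathbb E\|\mathbf h\|^2\le T$,
$$\mathbb E\sum_tf_t\langle h,\psi_t\rangle=\mathbb Ef^\top\mathbf h-\mathbb E(\mathbf F^\top f)^\top\mathbf h\ge T\theta/2.\tag{9}$$

*The first group.* Let $A_i=\sum\psi_t\otimes\psi_t$, summed over block $i$, and let $\bar A=\mathbb EA_i$. Then $A_i\preceq t_0I$ and $\operatorname{tr}A_i\le T$. We claim that, with probability at least $1/2$,
$$W^{1/2}\bar AW^{1/2}\preceq2\rho I,\qquad\langle h,W^{-1}h\rangle\le17D.\tag{10}$$
The second inequality holds with probability at least $3/4$ by Markov's inequality, because $\langle h,\bar Ah\rangle=\mathbb E\|\mathbf Q\mathbf h\|^2\le4T$ and $\rho\ge T/D$.

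The first inequality is immediate if $\|\bar A\|\le\rho$. Otherwise we use Theorem 7.7.1 of Tropp (2015). It states that independent centered self-adjoint matrices with $Y_i\preceq I$ and $\sum\mathbb EY_i^2\preceq\Sigma$ satisfy
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge x\Big\}\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{x^2/2}{\|\Sigma\|+x/3}\Big)$$
for $x\ge\|\Sigma\|^{1/2}+1/3$. The bound extends to trace class operators by finite-dimensional compression. Take
$$Y_i=(\bar A+\rho I)^{-1/2}(\bar A-A_i)(\bar A+\rho I)^{-1/2},\qquad\Sigma=\frac{Bt_0}\rho\,\bar A(\bar A+\rho I)^{-1},\qquad x=B/2 .$$
Here $\|\Sigma\|\le B^2/(C_2\log n)$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le2T/\rho\le2n$. Also $B\ge C_2\log n$, since $\rho<t_0$. Thus $\bar A\preceq2A+\rho I$ with probability at least $3/4$, which proves the claim. Condition on a first group satisfying (10).

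*The signal.* For one block let $v=W^{1/2}\sum_tf_t\psi_t$. Let $Z$ and $Z'$ be the sums of these vectors over the second and third groups. By (9), (10) and the Cauchy–Schwarz inequality,
$$H:=B^2\|\mathbb Ev\|^2\ge\frac{n_1^2\theta^2}{68D},\qquad\|v\|^2\le\kappa^2T\theta^2t_0,\qquad B\|\mathbb E\,v\otimes v\|\le2\kappa^2T\theta^2V .$$
We have $t_0\le V$ and
$$T\theta^2V\le C\max(T\log n,\ T\theta^2n_1/D).$$
So (7) ensures that Lemma A.2 applies.

*The noise.* Let $Y$ and $Y'$ be the sums of $e_tW^{1/2}\psi_t$ over $I_2$ and $I_3$. The martingale property gives $\mathbb E\,Y\otimes Y\preceq2\sigma^2VI$ and $\mathbb E\|Y\|^2\le\sigma^2n_1$. Also $\mathbb E\|Z\|^2\le H+Cn_1$. The pair $(Z',Y')$ is an independent copy of $(Z,Y)$.

The numerator of $R_\iota(a,a)$ is
$$\langle Z,Z'\rangle+\langle Y,Z'\rangle+\langle Z+Y,Y'\rangle .$$
Put $s^2=V(H+n_1)\ge1$. The last two terms have second moments at most $Cs^2$, and
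$$\mathbb E\sum_{I_3}g_t^2\le2V\,\mathbb E\|Z+Y\|^2\le Cs^2 .$$
Lemma A.2 and Markov's inequality give $|R_\iota(a,a)|\ge cH/s-C$ with probability at least $c$.

Finally,
$$\frac{H^2}{s^2}\ge\frac12\min\Big(\frac HV,\frac{H^2}{Vn_1}\Big),\qquad V\le C\max\Big\{\frac{(\Lambda\wedge1)\log n}{\theta^2},\frac{n_1}D\Big\}.$$
Substituting the lower bound on $H$ yields $H^2/s^2\ge c\,\Gamma(n_1,D)/\log n$. ∎

Write $R_\iota=R_\iota^\mu+R_\iota^{\mathcal E}$ by splitting $\langle b,\mathcal X_t\rangle$ in (3) into $\langle b,\mu_t\rangle+\langle b,\mathcal E_t\rangle$.

**Lemma A.4.** *Under the true law, $\sup_{\iota,a,b}|R_\iota^{\mathcal E}(a,b)|\le\tau$ with probability at least $1-1/n$.*

*Proof.* Take a $1/(2m)$-net on each unit sphere. Condition 3.1 and a union bound give
$$\max_{t\le n}\sup_{b\in\mathbb A}\big(|\langle b,\mathcal E_t\rangle|+|\langle b,\mathcal X_t\rangle|\big)\le C\sqrt n$$
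with probability at least $1-1/(2n)$. For either instrument, the linear map from $(\langle a,\mathcal X_t\rangle)_t$ to $g=(\langle a,\mathcal G_t\rangle)_t$ has norm at most $3n$. On the event above, $\|g\|\le Cn^2$, and $R^{\mathcal E}_\iota$ is $Cn^3$-Lipschitz in each factor of $a$ and $b$.

For fixed $\iota,a,b$, the sequence $g_t$ is predictable. The self-normalized inequality for conditionally sub-Gaussian errors (Abbasi-Yadkori et al., 2011, Theorem 1) states that
$$R_\iota^{\mathcal E}(a,b)^2\le\log(1+\|g\|^2)+2x$$
with probability at least $1-e^{-x}$. Take $x=Cr\log n$, and a union bound over $n^{-4}$-nets of the factors and over the at most $Cn(\log n)^3$ indices $\iota$. ∎

**Proof of Theorem 3.1.** Choose a $1/n$-net of the unit sphere of each $S_k$. To each net point attach a contrast supplied by Condition 3.3. There are at most $m(3n)^d$ such contrasts.

With independent blocks, the $J$ segments are independent. For large $C_1$, Lemma A.3 then shows that, with probability at least $1-1/n$, every chosen contrast satisfies (8) for some $\iota$. The observations attached to distinct blocks are at least $L$ apart. Their joint law is therefore within total variation distance $n\cdot n^{-2}$ of the product law (Yu, 1994). Hence this conclusion and that of Lemma A.4 both hold with probability at least $1-3/n$. Work on this event.

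The quantity $R^\mu_\iota(a,b)$ is linear in $b_k$ and depends on it only through $\mathbf P_kb_k$. Thus $S_k$ is feasible in Step 4, and $\widehat d_k\le d_k$.

Let $\alpha\perp\widehat S_k$ be a unit vector with $s=\|\mathbf P_k\alpha\|>0$. Take the net point nearest to $\mathbf P_k\alpha/s$, its contrast $a$, and an index $\iota$ satisfying (8). Let $b$ be $a$ with its $k$th factor replaced by $\alpha$. Since $|R_\iota^\mu|\le\kappa\sqrt n$ on contrasts,
$$2\tau\ge|R_\iota^\mu(a,b)|\ge s\{|R_\iota^\mu(a,a)|-\kappa/\sqrt n\}\ge s\{c\sqrt{\Gamma(n_1,D)/\log n}-C\tau\}.$$
Use $s\le1$ and $\Gamma(n_1,D)\ge\Gamma(n,D)/(18J)^3$ to obtain
$$\|\mathbf P_k(I-\widehat{\mathbf P}_k)\|\le Cd^{3/2}(\log n)^{5/2}\epsilon_n .$$
If the right side is below one, then $S_k\cap\widehat S_k^\perp=\{0\}$. In that case $\widehat d_k=d_k$, and the left side equals $\|\widehat{\mathbf P}_k-\mathbf P_k\|$. Otherwise the asserted bound is trivial. ∎

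For Remark 3.1, note that $\sup_a|R_\iota(a,b)|=\|\mathbf R_\iota^\top b\|$ when $m=1$. By Lemma A.4, the quadratic form of $\sum_\iota\mathbf R_\iota\mathbf R_\iota^\top$ is at most $|\mathcal I|\tau^2$ on unit vectors of $S_1^\perp$. So at most $d_1$ eigenvectors are kept. Their span satisfies the constraints of Step 4 with threshold $|\mathcal I|^{1/2}\tau$, and the same proof applies.

## Appendix B. Proofs of the lower bounds

It suffices to construct matrix series, since further modes can be filled with a fixed unit vector. We may assume $D\le n^3$. Indeed, $\mathcal P$ increases with $D$, and at $D=n^3$ the first bound of Theorem 3.2 is already a constant.

### B.1. A family of processes

Let $\delta=10^{-7}$, let $N_0$ be a large absolute constant, and put
$$N=\max\{N_0,\ \lceil D/(\log n)^{3/2}\rceil\}.$$
Let $q$ be the least odd integer with $N2^{-q}\le\delta$, and let $p=\lfloor\delta r_1/q\rfloor$. Then $q^{3/2}N\le CD$ and $p\ge cr/\log n$. The assumption on $r_1$ makes $p$ larger than any required constant. By Hoeffding's inequality there are codewords $w_0,\dots,w_N\in\{\pm1\}^{r_1}$ with $|w_i^\top w_j|\le r_1/2$ for $i\ne j$.

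The parameters are a unit vector $\alpha\in\mathbb R^p$ and values $\xi_j\in\{0,\pm1\}$, with $\xi_0=0$. Put $\vartheta=C_4\theta\le1/4$, where $C_4\ge1$ is chosen below.

An *episode* consists of $T\le L-1$ labels in $\{1,\dots,N\}$ and $T$ responses in $\mathbb R^p$. The labels are drawn first. Given the labels and the earlier responses, each response has density
$$1+\vartheta z\sin(\alpha^\top y)\tag{11}$$
with respect to $N(0,I_p)$, where $z\in[-2,2]$ is predictable.

At each integer time, independently with probability $1/(100T)$, start a fresh independent episode. Play it until it ends or another starts. At idle times use label $0$, a fresh $N(0,I_p)$ response, and $z=0$. This defines a stationary sequence $(j_t,y_t,z_t)$, active with probability at least $1/101$.

With independent uniform signs $\varsigma_t$, set
$$\mathcal X_t=c_0\{\varsigma_t\operatorname{diag}(w_{j_{t+1}})+\varsigma_{t-1}y_t\mathbf e^\top\}.$$
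Here $\mathbf e$ is the last coordinate vector, and $y_t$ and $\alpha$ are padded with zeros. The two terms occupy disjoint entries. The sample involves only episodes started at $n+T$ possible times, so their expected number is at most
$$(n+T)/(100T).\tag{12}$$

**Lemma B.1.** *There are absolute constants $c_0,C_4$ such that, whenever*
$$\mathbb E(z_t\xi_{j_t})\ge5\delta,\tag{13}$$
*this law belongs to $\mathcal P$ and $S_1=\operatorname{span}(\alpha)$.*

*Proof.* The series is centered, and its $\beta$-mixing coefficient vanishes at lag $T+1$. Condition on all starting times and labels, and on the responses and signs before time $t$. This information contains $\mathcal F_{t-1}$, and the resulting conditional mean is
$$c_0e^{-1/2}\vartheta\,\varsigma_{t-1}z_t\,\alpha\mathbf e^\top .$$
So $\mu_t$ is a multiple of $\alpha\mathbf e^\top$ of norm at most $2c_0\vartheta$. For a contrast $b$, we have $|\langle b,\mathcal X_t\rangle|\le c_0(1+|b_1^\top y_t|)$, and the density (11) is at most $2$. Condition 3.1 follows for small $c_0$.

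On nonzero tensors, the kernel (1) equals $\{2-\sqrt{(1-s)/2}\}/3$ with $s=\langle\bar x,\bar x'\rangle$. Its power series has nonnegative coefficients, and that of $s^q$ is at least $cq^{-3/2}$. Hence
$$h(x)=\sum_j\xi_j\big\langle\operatorname{diag}(w_j)/\sqrt{r_1},\ \bar x\big\rangle^q$$
agrees there with an element of $\mathcal H$ of squared norm at most $Cq^{3/2}N(1+N2^{-q})\le CD$. Moreover,
$$h(\mathcal X_{t-1})=\varsigma_{t-1}(\xi_{j_t}+\delta_t)(1+\|y_{t-1}\|^2/r_1)^{-q/2},\qquad|\delta_t|\le\delta .$$
Thus $|h(\mathcal X_{t-1})|\le2$ and
$$\mathbb E|h(\mathcal X_{t-1})-\varsigma_{t-1}\xi_{j_t}|\le\delta+qp/r_1\le2\delta .$$
With (13), this gives $\mathbb E\{\langle\alpha\mathbf e^\top,\mathcal X_t\rangle h(\mathcal X_{t-1})\}\ge c_0e^{-1/2}\vartheta\delta$. Rescale $h$ by an absolute constant and take $C_4$ large. Condition 3.3 then holds for every $\kappa\ge\max(1,2c_0C_4)$. ∎

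### B.2. Runs that hide their direction

A *run* of length $T_0$ repeats one label, whose value is $\xi$. We require $\lambda:=T_0\vartheta^2\le1/2$. If $\xi=0$, its responses are i.i.d. $N(0,I_p)$; write $\mathbb E_0$ for expectation under this null law. If $\xi=\pm1$, the $i$th response has density (11) with $z=\xi-\zeta_{i-1}$, where
$$\zeta_0=0,\qquad\zeta_i=\zeta_{i-1}+\vartheta(1-\zeta_{i-1}^2)\sin(\alpha^\top y_i).$$
Induction gives $|\zeta_i|\le1$. Also
$$1+\xi\zeta_i=(1+\xi\zeta_{i-1})\{1+\vartheta(\xi-\zeta_{i-1})\sin(\alpha^\top y_i)\}.$$
The run therefore has density $1+\xi\zeta_{T_0}$ relative to the null law. Averaged over a uniform sign, a single run is exactly noise, whatever $\alpha$ is.

Under the null law $\zeta_i$ is a centered martingale, and
$$\mathbb E_0\zeta_i^2\le\lambda,\qquad\mathbb E_0(\zeta_i^\alpha-\zeta_i^{\alpha'})^2\le C\lambda\|\alpha-\alpha'\|^2.\tag{14}$$
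For the second bound, its left side $x_i$ satisfies $x_i\le(1+8\vartheta^2)x_{i-1}+2\vartheta^2\|\alpha-\alpha'\|^2$.

Two consequences hold for $\xi=\pm1$. First, $\mathbb E(z\xi)=1-\mathbb E_0\zeta_{i-1}^2\ge1/2$. So (13) holds for episodes made of runs, provided that each run has a nonzero value with probability at least $1/1600$.

Second, the densities (11) are at least $1/2$, and the density of the run is at most $2$. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and (14) show that the divergence between runs with directions $\alpha$ and $\alpha'$ is at most
$$C\lambda\|\alpha-\alpha'\|^2.\tag{15}$$

Put $T_1=\lfloor1/(2\vartheta^2)\rfloor$.

### B.3. Proof of Theorem 3.2

**The case $n\le L$.** Take $T=L-1$, a constant label of value $1$, and $z=1$ throughout each episode. Then (13) holds. By (12), no episode meets the sample with probability at least $0.97$. On that event, the law of the sample does not depend on $\alpha$.

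Draw $\alpha$ uniformly from $p$ orthonormal vectors. An estimate is at distance less than $1/2$ from at most one of their projections. Its error is thus at least $1/2$ with probability at least $0.97(1-1/p)>1/2$. Assume $n>L$ from now on.

**The rate.** Let an episode be one run of length $T=(L-1)\wedge T_1$. Then $\lambda=T\vartheta^2$ is of order $\Lambda\wedge1$. Put
$$B=n/T,\qquad u=100B/N,\qquad\gamma=u\,\mathbf 1\{u\le1/2\}.$$

Draw the label parameters independently. With probability $\gamma$ a label is *heavy*, with weight $1/u$ and value $0$. Otherwise it is *light*, with weight $1$ and value $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Episodes choose their label in proportion to its weight.

With prior probability at least $0.98$, the total weight is at most $200N$ and at least $N/8$ values are nonzero. The law then belongs to $\mathcal P$.

Consider an auxiliary experiment that supplies, independently for each label, a Poisson number of complete runs with mean $u$ times its weight. The total mean is at least $100B$, so there are at least $B$ runs with probability at least $0.98$. By (12), the sample needs at most $B$ episodes with probability at least $0.98$. In random order, the supplied runs are i.i.d. episodes. The sample can thus be simulated from this experiment, without knowing the parameters, except with probability $0.04$. It suffices to prove an error probability of at least $0.9$ in the auxiliary experiment under the prior.

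Let $\mathbb Q_\alpha$ be the law of that experiment, averaged over the label parameters. It is a product over labels. A label has $\nu$ runs with probability
$$P(\nu)=\gamma\operatorname{Poi}_1(\nu)+(1-\gamma)\operatorname{Poi}_u(\nu),$$
which does not depend on $\alpha$. Let $\zeta_{(1)},\dots,\zeta_{(\nu)}$ be the terminal values of $\zeta$ in these runs. Given $\nu$, the responses have density
$$1+\pi_\nu\sum_{\substack{I\subseteq\{1,\dots,\nu\}\\|I|\ge2\text{ even}}}\ \prod_{i\in I}\zeta^\alpha_{(i)},\qquad\pi_\nu=\frac{(1-\gamma)\operatorname{Poi}_u(\nu)}{2P(\nu)},$$
relative to the null law. Here $\pi_\nu\le1/2$ is the conditional probability of a nonzero value, so the density is at least $1/2$. For $\nu\ge2$ we also have $\pi_\nu\le2u$. This is trivial if $u>1/2$, and otherwise $\pi_\nu\le eu^{\nu-1}/2$.

Under the null law, terms with different sets $I$ are orthogonal. Telescoping and (14) give, for $|I|=j$,
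$$\mathbb E_0\Big(\prod_{i\in I}\zeta_{(i)}^\alpha-\prod_{i\in I}\zeta_{(i)}^{\alpha'}\Big)^2\le Cj^2\lambda^j\|\alpha-\alpha'\|^2 .$$
Use $\mathrm{KL}\le\chi^2$ and $\sum_\nu\operatorname{Poi}_u(\nu)\binom\nu j=u^j/j!$ to obtain
$$\mathrm{KL}(\mathbb Q_\alpha,\mathbb Q_{\alpha'})\le CN(u\wedge1)\|\alpha-\alpha'\|^2\sum_{j\ge2}\frac{j^2(u\lambda)^j}{j!}.$$
If $u\lambda\le1$, this is at most $CN(u\wedge1)(u\lambda)^2\|\alpha-\alpha'\|^2$. If $u\lambda>1$, reveal the label parameters and use (15), which gives $CNu\lambda\|\alpha-\alpha'\|^2$. Since $Nu\lambda=100n\vartheta^2$, both cases yield
$$\mathrm{KL}(\mathbb Q_\alpha,\mathbb Q_{\alpha'})\le C\,\Gamma(n,N)\|\alpha-\alpha'\|^2 .$$

Choose $e^{(p-1)/8}$ or more vectors $\omega\in\{\pm1\}^{p-1}$ with pairwise Hamming distances at least $(p-1)/4$. For $\epsilon\le1/2$ let
$$\alpha_\omega=\big(\sqrt{1-\epsilon^2},\ \epsilon\omega/\sqrt{p-1}\big).$$
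These vectors are at most $2\epsilon$ apart, and their projections are at least $\epsilon/\sqrt2$ apart. Take
$$\epsilon^2=c\min\{1,\ p/\Gamma(n,N)\}.\tag{16}$$
Fano's inequality gives an error of at least $\epsilon/3$ with probability at least $0.9$. Since $p\ge cr/\log n$ and $\Gamma(n,N)\le(\log n)^3\Gamma(n,D)$, the first assertion follows.

**The memory threshold.** Suppose that $L<n\le c\sqrt{LD}/(\theta\log n)$. If $L-1<T_1$, then $\Lambda\le1$ and $\Gamma(n,N)\le(n\theta^2)^2/N\le1$. In this case (16) gives a constant error.

Otherwise, for small $c$, we have $n^2\le LNT_1/400$. In particular $L<NT_1$. Put $\ell=\lfloor(L-1)/T_1\rfloor\le N$ and $T=\ell T_1\ge L/4$. Form $\lfloor N/\ell\rfloor$ disjoint groups of $\ell$ labels. An episode picks a group uniformly and plays one run of length $T_1$ for each of its labels. Give all labels independent uniform values $\pm1$. Every resulting law belongs to $\mathcal P$.

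Among the episodes that meet the sample, the expected number of pairs with the same group is at most
$$\Big(\frac nT\Big)^2\frac\ell N=\frac{n^2}{TT_1N}\le0.01 .$$
When there is no such pair, each label occurs in at most one run. Averaging over the values makes all responses i.i.d. standard normal, whatever $\alpha$ is. The argument with $p$ orthonormal directions completes the proof. ∎

### B.4. Proof of Proposition 3.1

Fix $\alpha$. Use episodes consisting of one run of length one, with uniform labels and independent uniform values $\pm1$. Every resulting law belongs to $\mathcal P$, and Condition 3.3 gives $\mathbb E\|\mu_t\|_F^2\ge\theta^2$.

Let $\mathcal D$ consist of all labels, the signs $\varsigma_t$ for $t\le n$, and $y_1,\dots,y_n$. Under the prior, the gain of any forecast is at most
$$\mathbb E\|\mathbb E(\mathcal X_{n+1}\mid\mathcal D)\|_F^2\le\vartheta^2\,\mathbb E\{\mathbb E(\xi_{j_{n+1}}\mid\mathcal D)^2\}.$$
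Suppose that $j_{n+1}\ne0$ has appeared $\nu$ times in the sample. Given the labels, the mutual information between its value and the responses is at most $\nu\vartheta^2$. By Pinsker's inequality, its posterior mean has second moment at most $2\nu\vartheta^2$. Since $\mathbb E\nu\le n/N$, the average gain is at most $2n\vartheta^4/N$. Some law in the support of the prior has at most this gain, which proves the claim. ∎
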